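\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathrsfs,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\dd}{\mathrm d}
\newcommand{\bV}{\mathbf V}
\newcommand{\lV}{\underline V}
\newcommand{\uV}{\overline V}

\begin{document}
\title{Credible progressive controls for stochastic systems with random jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}\quad A progressive control chooses its action at a jump after seeing the jump. The compensator of that action has already moved the state by then, so an optimal progressive control contains a promise that the controller may prefer to break. We ask which costs are reached by credible, that is, subgame perfect, plans based on the current state and the record of past jumps and actions. Our system has additive non-degenerate Brownian noise, finite jump intensity, bounded continuous coefficients and a compact control set, and no mean-field or impulse terms. We prove that the credible costs form a nonempty compact interval, whose endpoints are the maximal solution of two coupled Hamilton--Jacobi equations. The progressive value is a credible cost for all cost functionals if and only if the compensated jump coefficient is uncontrolled. When the jumps are $n$ times more frequent and $n$ times smaller, credibility costs $O(1/\log n)$, provided the data are smooth in the control and non-degenerate at one point. This rate is sharp. We also solve the linear-quadratic (LQ) example by which Chen, Du, Huang and Wu show the advantage of progressive over predictable controls. Among credible Lipschitz feedback plans vanishing at the origin, the advantage survives exactly when the jump intensity exceeds a threshold lying in $[4/9,7/13]$.

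\vspace{2mm}\noindent\textbf{Keywords.}\quad Progressive Structure, Random Jumps, Time Inconsistency, Credible Control, Hamilton--Jacobi System.

\section{Introduction}

In the classical theory of controlled jump diffusions the control is predictable, so it is already in force when a jump arrives (see Tang and Li \cite{TL}). Song, Tang and Wu \cite{STW} introduced the progressive structure, where the control may react to the jump. Song and Wu \cite{SWu} derived a maximum principle in this structure for convex control domains. Chen, Du, Huang and Wu \cite{CDHW} treated mean-field forward-backward systems with impulses, and found separate optimality conditions between jumps and at jumps. Recently Song and Wang \cite{SWa} proved the dynamic programming principle and characterized the value by an HJB equation. In all these works the controller selects a control at the initial time and then follows it.

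Will he want to follow it when the jump comes? Consider the second example in \cite[Section 6]{CDHW}. Write $v$ for the control between jumps, $a$ for the control at jumps, and $\Lambda$ for the jump intensity. After the backward equation is eliminated, the example reads
\begin{equation}\label{LQ}
\begin{gathered}
\dd X_t=\int_\cE (v+a)\,\lambda(\dd e)\dd t,\qquad X_0=1,\\
J=E\bigg[\int_0^1\!\!\int_\cE v^2\lambda(\dd e)\dd t+2\int_0^1\!\!\int_\cE a^2N(\dd t,\dd e)+X_1^2\bigg].
\end{gathered}
\end{equation}
It is shown there that the progressive value $2/(3\Lambda+2)$ is below the predictable value $3/(4\Lambda+3)$. But $X$ never jumps. The control $a$ moves the state only through its compensator, that is, through what the controller is expected to do should a jump occur. Once a jump has occurred, the action costs $2a^2$ and moves nothing. A controller who therefore always takes $a=0$ pays at least $1/(\Lambda+1)$, which is \emph{more} than the predictable value. To our knowledge, this hidden commitment in the progressive structure has not been studied.

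The phenomenon is familiar in economics as the conflict between rules and discretion \cite{KP,BG}, and our notion of credibility is that of the sustainable plans of Chari and Kehoe \cite{CK}. We borrow two ideas from repeated games: deviations are punished by the worst equilibrium \cite{A}, and the set of equilibrium values is found by a decreasing iteration \cite{APS}. The closest work is that of Kamada and Kandori \cite{KK} on revision games. They discovered that Poisson decision times can sustain cooperation up to a deadline, because a first-order reward outweighs a second-order temptation. Their games have no diffusing state, and their optimal trigger plans are described by an ordinary differential equation. Lovo and Tomala \cite{LT} prove existence of equilibria in revision games with a state variable. For diffusion games, Qiao and Zhang \cite{QZ} describe limits of approximate equilibrium values through a set-valued Hamiltonian that is given by the data and assumed continuous. Hern\'andez et al.\ \cite{HHHP} describe attainable continuation values in Stackelberg games by HJB equations. In our problem, the set of enforceable actions depends nonlocally on the unknown values, and this dependence is in general not Lipschitz, or even continuous.

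We leave out mean-field terms and nonlinear functions of a backward component, since these cause time inconsistency by themselves. We also leave out impulses, and take the Brownian noise additive. Our results are the following.
\begin{itemize}
\item (i) For bounded continuous coefficients and a compact control set, the credible costs fill a nonempty interval $[\lV,\uV]$, given by the maximal solution of an explicit system. No convexity or randomization is needed (Theorem \ref{main}).
\item (ii) A condition on the terminal data at one point forces $\lV$ to exceed the progressive value everywhere. This identifies the dynamics for which commitment is never needed (Theorem \ref{gap}, Corollary \ref{iff}). For data smooth in the control and non-degenerate at one point, the best credible plan must use its memory (Theorem \ref{memory}).
\item (iii) Under an analogous condition, the price of credibility is $O(1/\log n)$ for jumps of size $1/n$ and intensity $n\Lambda$. The rate cannot be improved, and the condition cannot be dropped (Theorem \ref{rate}).
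\item (iv) For \eqref{LQ}, within Lipschitz feedback plans vanishing at the origin, we find all credible costs and the threshold at which the best one beats the predictable value (Theorem \ref{thLQ}).
\end{itemize}

Section 2 collects the tools, and Section 3 defines credible plans. Section 4 determines their costs, which Section 5 compares with the progressive value. Section 6 treats the LQ example. Three auxiliary lemmas are proved in the appendices.

\section{Preliminaries}

Fix $T>0$. Let $B$ be a $d$-dimensional Brownian motion and $N$ an independent Poisson random measure on $[0,T]\times\cE$ with mean measure $\dd t\,\lambda(\dd e)$. Here $\cE$ is a standard Borel space and $0<\Lambda\triangleq\lambda(\cE)<\infty$. Let $\{\mathscr F_t\}$ be the completed filtration generated by $B$ and $N$, with progressive and predictable $\sigma$-fields $\mathscr G$ and $\mathscr P$. A function of $(t,\omega,e)$ is called progressive or predictable if it is measurable for $\mathscr G\otimes\mathscr B(\cE)$ or $\mathscr P\otimes\mathscr B(\cE)$, respectively. The control set $U\subset\R^{d'}$ is nonempty and compact.

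As in \cite{CDHW}, put $\mu(\cdot)=E\int\mathbf 1_{\cdot}\,\dd N$ and $\nu=\mathbb P\times Leb\times\lambda$, and let $\check{\mathbb E}$ denote conditional expectation under $\mu$ given $\mathscr P\otimes\mathscr B(\cE)$. For bounded progressive $H$, the stochastic integral of \cite{STW} is the square-integrable martingale
\begin{equation}\label{integral}
\int_0^t\!\!\int_\cE H\tilde N(\dd s,\dd e)=\int_0^t\!\!\int_\cE HN(\dd s,\dd e)-\int_0^t\!\!\int_\cE\check{\mathbb E}[H]\lambda(\dd e)\dd s .
\end{equation}
We use the splitting of a control along $\nu$ and $\mu$ from \cite{CDHW,SWa} in the following form.

\begin{lemma}\label{split}
For each $U$-valued progressive $u$ there are $U$-valued predictable $v,a$ with $u=v$ $\nu$-a.e.\ and $u=a$ $\mu$-a.e. Every such pair $(v,a)$ arises from some $u$.
\end{lemma}

Let $\cL=\partial_t+\frac12\Delta$, and let $P_\tau$ be the Brownian semigroup. For bounded Borel $F$ on $[0,T]\times\R^d$, the equation $\cL V+F=0$ means that $V(T)\in C_b^2$ and
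\begin{equation}\label{duhamel}
V(t)=P_{T-t}V(T)+\int_t^TP_{s-t}F(s)\,\dd s .
\end{equation}
Then $V$ and $\nabla V$ are bounded and continuous. A \emph{Hamiltonian} is a Borel function $H(t,x,p)$ that is bounded at $p=0$ and uniformly Lipschitz in $p$. We write $\|\cdot\|$ for the supremum norm.

\begin{lemma}\label{heat}
{\rm i)} If $\cL V+F=0$ and $\|F(t)\|\le K(1+\|\nabla V(t)\|)$, then
\begin{gather*}
\|\nabla V\|\le C,\qquad |\nabla V(t,x)-\nabla V(t,y)|\le C|x-y|^{1/2},\\
\|V(t)-V(s)\|\le C|t-s|^{1/2},\qquad \|\nabla V(t)-\nabla V(T)\|\le C(T-t)^{1/2},
\end{gather*}
where $C$ depends only on $K,T,d$ and $\|V(T)\|_{C^2}$.

{\rm ii)} Let $V\mapsto F[V]$ take values in bounded Borel functions, and suppose $\|F[V](t)-F[V'](t)\|\le K\|V(t)-V'(t)\|_{C^1}$. Then $\cL V+F[V]=0$ has exactly one solution with given $V(T)\in C_b^2$.

{\rm iii)} If $\cL V+F=0$, It\^o's formula holds for $V$ along any Brownian motion with bounded drift and finitely many jumps.

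{\rm iv)} Let $H_1,H_2$ be Hamiltonians and $\cL V_i-\Lambda V_i+H_i(t,x,\nabla V_i)=0$. Then $w=V_1-V_2$ satisfies
\[
w(t,x)=E\bigg[e^{-\Lambda(T-t)}w(T,\xi_T)+\int_t^Te^{-\Lambda(s-t)}(H_1-H_2)\big(s,\xi_s,\nabla V_1(s,\xi_s)\big)\dd s\bigg]
\]
for a process $\xi$ whose law at each time $s>t$ is equivalent to Lebesgue measure.
\end{lemma}

Both lemmas are proved in Appendix A. Two further facts will be used without comment. First, take a Borel function that is continuous in $\alpha\in U$, and minimize it over the nonempty compact sections of a Borel set. The minimum is Borel and has a Borel minimizer \cite{BP}. Second, $\dd\xi=g(s,\xi)\dd s+\dd B$ has a pathwise unique strong solution when $g$ is bounded and Borel \cite{V}. If $g$ and the initial data are Borel in a parameter, so is the law of $(\xi,B)$, by Girsanov's formula. By disintegration, $\xi$ is then a Borel function of the parameter and $B$.

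\section{Statement of the problem}

Consider the system and cost
\begin{align}
\dd X_s&=\int_\cE b(X_s,u,e)\lambda(\dd e)\dd s+\dd B_s+\int_\cE\gamma(X_{s-},u,e)N(\dd s,\dd e)+\int_\cE c(X_{s-},u,e)\tilde N(\dd s,\dd e),\label{state}\\
J&=E\bigg[\int_t^T\!\!\int_\cE l(X_s,u,e)\lambda(\dd e)\dd s+\int_t^T\!\!\int_\cE f(X_{s-},u,e)N(\dd s,\dd e)+\varphi(X_T)\bigg],\label{cost}
\end{align}
with $X_t=x$ and $u=u_{(s,e)}$. The following assumption is in force in Sections 3--5.

\medskip
\textbf{Assumption (H1)}.

$\bullet$ $b,\gamma,c:\R^d\times U\times\cE\to\R^d$ and $l,f:\R^d\times U\times\cE\to\R$ are bounded, Borel, and continuous in $(x,u)$.

$\bullet$ $\varphi\in C_b^2(\R^d)$.
\medskip

An \emph{admissible pair} is a $U$-valued progressive $u$ together with an adapted c\`adl\`ag solution $X$ of \eqref{state}. The \emph{progressive value} $V^*(t,x)$ is the infimum of $J$ over admissible pairs. Put $\beta=\gamma+c$. By \eqref{integral} and Lemma \ref{split}, equation \eqref{state} becomes
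\begin{equation}\label{state2}
\dd X_s=\int_\cE\big\{b(X_s,v,e)-c(X_s,a,e)\big\}\lambda(\dd e)\dd s+\dd B_s+\int_\cE\beta(X_{s-},a,e)N(\dd s,\dd e).
\end{equation}
Thus $a$ appears twice: in the drift as the anticipated action, and in the jump as the executed action. One may think of the term $-c$ as a premium set by a counterparty who anticipates $a$. We now allow the two actions to differ.

A \emph{record} $h$ is a finite, possibly empty, list of quadruples (jump time, state before the jump, mark, action taken). We write $h\oplus(t,x,e,\alpha)$ for $h$ with one more entry. A \emph{position} is a triple $(h,t,x)$ such that no time in $h$ exceeds $t$. A \emph{plan} $\pi=(v,a)$ is a pair of $U$-valued Borel functions of $(h,t,x,e)$. It is \emph{Markov} if it does not depend on $h$.

Suppose that $\pi=(v,a)$ is anticipated and $\pi'=(v',a')$ is executed from the position $(h,t,x)$. Between jumps, the state has drift $\int_\cE\{b(X,v',e)-c(X,a,e)\}\lambda(\dd e)$ and noise $\dd B$, and cost accrues at rate $\int_\cE l(X,v',e)\lambda(\dd e)$. At an atom $(s,e)$ of $N$, the cost $f(X_{s-},a',e)$ is paid, the state jumps by $\beta(X_{s-},a',e)$, and $(s,X_{s-},e,a')$ is added to the record. All feedbacks are evaluated at the position just before $s$. Let $J(h,t,x;\pi,\pi')$ be the expected cost, including $\varphi(X_T)$, and put
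\[
W^\pi(h,t,x)\triangleq J(h,t,x;\pi,\pi).
\]
For $\pi'=\pi$ we obtain an admissible pair, so $W^\pi\ge V^*$.

\begin{definition}
A plan $\pi=(v,a)$ is \emph{credible} if at every position $(h,t,x)$:

{\rm (C1)} $W^\pi(h,t,x)\le J(h,t,x;\pi,\pi')$ for all plans $\pi'$;

{\rm (C2)} for each $e$, the action $a(h,t,x,e)$ minimizes
\[
U\ni\alpha\mapsto f(x,\alpha,e)+W^\pi\big(h\oplus(t,x,e,\alpha),\,t,\,x+\beta(x,\alpha,e)\big).
\]
\end{definition}

\textbf{Problem (CCP)} Determine the set $\mathcal C(t,x)\triangleq\{W^\pi(\emptyset,t,x):\pi\text{ is credible}\}$, and compare it with $V^*(t,x)$.
\medskip

From now on we often suppress $(t,x,e)$, writing $c(\alpha)$ for $c(x,\alpha,e)$ and $\int\cdot\,\dd\lambda$ for the integral over $\cE$. Set
\[
Q[V](\alpha)=f(\alpha)+V(t,x+\beta(\alpha)),\qquad M[V]=\min_UQ[V],\qquad H_0(p)=\int\min_U\{b\cdot p+l\}\,\dd\lambda .
\]
The next lemma is the form that the HJB equation of \cite{SWa} takes under our assumptions.

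\begin{lemma}\label{hjb}
Put $Q^*=Q[V^*]-c\cdot\nabla V^*$. Then $V^*$ is the unique solution of
\begin{equation}\label{HJB}
\cL V^*-\Lambda V^*+H_0(\nabla V^*)+\int\min_UQ^*\,\dd\lambda=0,\qquad V^*(T)=\varphi,
\end{equation}
and every admissible pair satisfies
\begin{equation}\label{regret}
J-V^*(t,x)=E\int_t^T\bigg(\int\Big\{b(v)\cdot\nabla V^*+l(v)+Q^*(a)-\min_UQ^*\Big\}\dd\lambda-H_0(\nabla V^*)\bigg)(s,X_s)\,\dd s .
\end{equation}
\end{lemma}
\begin{proof}
Lemma \ref{heat} ii) gives a unique solution of \eqref{HJB}. It\^o's formula along \eqref{state2} gives \eqref{regret} for this solution. The integrand is nonnegative, and it vanishes for the Markov plan made of minimizers.
\end{proof}

\begin{remark}
The optimal action minimizes $Q[V^*]-c\cdot\nabla V^*$. After the jump is seen the compensator is sunk, and a controller with continuation cost $V^*$ would minimize $Q[V^*]$. The same difference appears in the jump Hamiltonian of \cite{CDHW}, which can be written $f+(p_{t-}+\vartheta_t)\beta-p_{t-}c$. There is no conflict with the dynamic programming principle of \cite{SWa}, which does not restart the problem between the observation of a jump and the action.
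\end{remark}

\section{Enforceable actions and the credible costs}

A \emph{pair} $\bV=(V^-,V^+)$ consists of bounded continuous functions $V^-\le V^+$ on $[0,T]\times\R^d$. We write $\bV\subset\mathbf W$ if $W^-\le V^-\le V^+\le W^+$. The set of \emph{enforceable actions} at $(t,x,e)$ is
\[
A[\bV]\triangleq\big\{\alpha\in U:\ Q[V^-](\alpha)\le M[V^+]\big\}.
\]
It is compact and contains the minimizers of $Q[V^+]$. Define the Hamiltonians
\begin{align*}
H^-[\bV](p)&=H_0(p)+\int\min_{A[\bV]}\big\{Q[V^-]-c\cdot p\big\}\dd\lambda,\\
H^+[\bV](p)&=H_0(p)+\int\max_{A[\bV]}\big\{M[V^+]-c\cdot p\big\}\dd\lambda,
\end{align*}
and consider the system
\begin{equation}\label{system}
\cL V^\pm-\Lambda V^\pm+H^\pm[\bV](\nabla V^\pm)=0,\qquad V^-(T)=V^+(T)=\varphi .
\end{equation}

For $\delta\in[0,1]$, let $\Phi_\delta\bV=(Y^-,Y^+)$ solve the two uncoupled equations
\[
\cL Y^\pm-\Lambda Y^\pm+H^\pm[\bV](\nabla Y^\pm)=0,\qquad Y^-(T)=\varphi,\quad Y^+(T)=\varphi+\delta .
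\]
The solutions of \eqref{system} are the fixed points of $\Phi_0$. The parameter $\delta$ will be needed in Section 5. Put $\bV_0=(-K_0,K_0)$, where $K_0(t)=\|\varphi\|+1+\Lambda(\|l\|+\|f\|)(T-t)$.

\begin{lemma}\label{iter}
The pairs $\Phi_\delta^j\bV_0$ decrease, as $j\to\infty$, to a fixed point $\bV^\delta$ of $\Phi_\delta$. Moreover $\bV^\delta$ decreases to $\bV^0$ as $\delta\downarrow0$.
\end{lemma}
\begin{proof}
If $\bV\subset\mathbf W$, then $A[\bV]\subset A[\mathbf W]$ and
\[
H^-[\mathbf W]\le H^-[\bV]\le H^+[\bV]\le H^+[\mathbf W].
\]
By Lemma \ref{heat} iv), $\Phi_\delta\bV$ is a pair, and it increases with $\bV$ and with $\delta$. Since $|H^\pm[\bV_0](0)|\le\Lambda(\|l\|+\|f\|+K_0)$, the same lemma with $V_1=\pm K_0$ gives $\Phi_\delta\bV_0\subset\bV_0$. Hence $\bV_j=\Phi_\delta^j\bV_0$ decreases to a limit $\bV^\delta$.

The estimates of Lemma \ref{heat} i) hold uniformly in $j\ge1$ and $\delta$. So the functions and their gradients converge locally uniformly in $x$, and the limit is continuous. The compact sets $A[\bV_j]$ decrease to $A[\bV^\delta]$, while $Q[V_j^\pm]$ converges uniformly on $U$. Thus the minima and maxima in $H^\pm[\bV_j]$ converge pointwise. Dominated convergence in $e$, and then in \eqref{duhamel}, gives $\Phi_\delta\bV^\delta=\bV^\delta$.

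As $\delta\downarrow0$, the pairs $\bV^\delta$ decrease to some $\mathbf W$ with $\bV^0\subset\mathbf W\subset\bV_0$. The same passage to the limit gives $\Phi_0\mathbf W=\mathbf W$. Hence $\mathbf W\subset\Phi_0^j\bV_0$ for all $j$, and so $\mathbf W=\bV^0$.
\end{proof}

We write $(\lV,\uV)\triangleq\bV^0$.

\begin{lemma}\label{outer}
If $\pi=(v,a)$ is credible, then $\lV\le W^\pi\le\uV$ and $a\in A[\bV^0]$ at every position and mark.
\end{lemma}
\begin{proof}
Let $\bV_j=\Phi_0^j\bV_0$. We show by induction that $V_j^-\le W^\pi\le V_j^+$ at all positions. This is clear for $j=0$. Assume it for $j$, and fix a position $(h,t,x)$. For $s\ge t$, let $R(s,y,e)$ be the minimum in (C2) at $(h,s,y)$. Then
\[
Q[V_j^-](a)\le R\le M[V_j^+].
\]
Hence $a\in A[\bV_j]$, and for every $p$,
\begin{equation}\label{sandwich}
H^-[\bV_j](p)\le H_0(p)+\int\{R-c(a)\cdot p\}\dd\lambda\le H^+[\bV_j](p).
\end{equation}
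Let $\pi'$ be $\pi$ with $v(h,\cdot)$ replaced by a Borel function $v'$, and let $\xi$ be the resulting state in the absence of jumps. Conditioning on the first jump gives
\[
J(h,t,x;\pi,\pi')=E\bigg[\int_t^Te^{-\Lambda(s-t)}\int\{l(v')+R\}(s,\xi_s)\,\dd\lambda\,\dd s+e^{-\Lambda(T-t)}\varphi(\xi_T)\bigg].
\]
For $Y=V_{j+1}^\pm$, It\^o's formula shows that $J(h,t,x;\pi,\pi')-Y(t,x)$ equals
\[
E\int_t^Te^{-\Lambda(s-t)}\bigg(\int\big\{b(v')\cdot\nabla Y+l(v')+R-c(a)\cdot\nabla Y\big\}\dd\lambda-H^\pm[\bV_j](\nabla Y)\bigg)(s,\xi_s)\,\dd s .
\]
Take the minus sign and $v'=v(h,\cdot)$. The integrand is nonnegative by \eqref{sandwich}, so $W^\pi\ge V_{j+1}^-$. Take the plus sign and let $v'$ minimize $b\cdot\nabla Y+l$. The integrand is nonpositive, so (C1) gives $W^\pi\le V_{j+1}^+$. Now let $j\to\infty$.
\end{proof}

For the converse we build plans that remember a single number, the date until which the controller is being punished.

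\begin{lemma}\label{inner}
If a pair $\bV$ solves \eqref{system}, then $[V^-(t,x),V^+(t,x)]\subset\mathcal C(t,x)$ for all $(t,x)$.
\end{lemma}
\begin{proof}
For $\theta\in[0,T]$, let $H^\theta$ equal $H^+[\bV]$ for $t<\theta$ and $H^-[\bV]$ for $t\ge\theta$. Let $Y^\theta$ solve
\[
\cL Y^\theta-\Lambda Y^\theta+H^\theta(\nabla Y^\theta)=0,\qquad Y^\theta(T)=\varphi .
\]
Then $Y^0=V^-$ and $Y^T=V^+$. Lemma \ref{heat} gives $0\le Y^{\theta'}-Y^\theta\le C(\theta'-\theta)$ for $\theta\le\theta'$.

We call $\theta$ the mode. In mode $\theta$, let $v$ minimize $b\cdot\nabla Y^\theta+l$, and let $a\in A[\bV]$ attain the maximum or minimum in $H^\theta(\nabla Y^\theta)$. We choose both Borel in $(\theta,t,x,e)$. Put $R^\theta=M[V^+]$ for $t<\theta$, and $R^\theta=Q[V^-](a)$ for $t\ge\theta$. Then
\begin{gather}
H^\theta(\nabla Y^\theta)=H_0(\nabla Y^\theta)+\int\{R^\theta-c(a)\cdot\nabla Y^\theta\}\dd\lambda,\label{promise}\\
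Q[Y^0](a)\le R^\theta\le M[V^+]\le Q[Y^T](a).\nonumber
\end{gather}
When $(t,x,e,\alpha)$ is added to the record, the mode changes to $\theta'$, defined as follows. If $\alpha=a$, then $\theta'$ is the least number with $Q[Y^{\theta'}](a)=R^\theta$. It exists by continuity, and it is Borel by monotonicity. If $\alpha\ne a$, then $\theta'=T$. Consequently
\begin{equation}\label{ic}
Q[Y^{\theta'}](\alpha)\ge R^\theta\quad\text{for all }\alpha\in U,\text{ with equality for }\alpha=a.
\end{equation}
A choice of $\theta(\emptyset)$ now determines a mode $\theta(h)$ for every record, and hence a plan $\pi$.

Let $\pi'=(v',a')$ be any plan, with record process $h_s$. Apply It\^o's formula to $Y^{\theta(h_s)}(s,X_s)$ between jumps, and compensate the jumps. By \eqref{promise}, the difference $J(h,t,x;\pi,\pi')-Y^{\theta(h)}(t,x)$ equals
\[
E\int_t^T\bigg(\int\{b(v')\cdot\nabla Y^\theta+l(v')\}\dd\lambda-H_0(\nabla Y^\theta)+\int\big\{Q[Y^{\theta'}](a')-R^\theta\big\}\dd\lambda\bigg)\dd s,
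\]
where $\theta=\theta(h_s)$ and $\theta'$ is the mode that follows the action $a'$. By \eqref{ic} this is nonnegative, and it vanishes for $\pi'=\pi$. Thus $W^\pi(h,\cdot)=Y^{\theta(h)}$ and (C1) holds. Condition (C2) is then \eqref{ic}. As $\theta(\emptyset)$ runs through $[0,T]$, the cost $Y^{\theta(\emptyset)}(t,x)$ runs through $[V^-(t,x),V^+(t,x)]$.
\end{proof}

Lemmas \ref{iter}--\ref{inner} together give our main theorem.

\begin{theorem}\label{main}
Let {\rm (H1)} hold. Then $(\lV,\uV)$ solves \eqref{system} and contains every pair that solves \eqref{system}. For all $(t,x)$,
\[
\mathcal C(t,x)=[\lV(t,x),\uV(t,x)].
\]
In particular credible plans exist, and one of them attains $\lV$ from all initial points.
\end{theorem}

\section{The price of credibility}

We now estimate $\lV-V^*$. For $n\ge1$, the \emph{$n$-th system} is the one with data $(n\lambda,b/n,\gamma/n,c/n,l/n,f/n,\varphi)$. Its jumps are $n$ times more frequent and $n$ times smaller, and $H_0$ is unchanged. We denote its value functions by $V_n^*,\lV_n,\uV_n$. Put
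\[
g_n[V](\alpha)=f(\alpha)+n\big\{V(t,x+\beta(\alpha)/n)-V(t,x)\big\},\qquad g_\infty[V](\alpha)=f(\alpha)+\beta(\alpha)\cdot\nabla V .
\]
Let $(V^-,V^+)$ be the pair $\bV^\delta$ of the $n$-th system, and $D=V^+-V^-$. In terms of the original data,
\begin{gather}
\cL V^-+H_0(\nabla V^-)+\int\min_A\big\{g_n[V^-]-c\cdot\nabla V^-\big\}\dd\lambda=0,\label{lown}\\
\cL V^++H_0(\nabla V^+)+\int\Big\{\min_Ug_n[V^+]-\min_A\,c\cdot\nabla V^+\Big\}\dd\lambda=0,\label{upn}\\
A=\Big\{\alpha\in U:\ g_n[V^+](\alpha)-\min_Ug_n[V^+]\le nD\big(t,x+\beta(\alpha)/n\big)\Big\}.\label{An}
\end{gather}
Since $|g_n[V]|\le\|f\|+\|\beta\|\,\|\nabla V(t)\|$, the estimates of Lemma \ref{heat} i) hold for $V^\pm$ and $V_n^*$ uniformly in $n$ and $\delta$. Below, $C$ and $\kappa$ are positive constants independent of $n$ and $\delta$, which may change from line to line. It\^o's formula and \eqref{lown} show that
\begin{equation}\label{constrained}
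V^-\le W^\pi\quad\text{for every Markov plan }\pi=(v,a)\text{ with }a\in A.
\end{equation}

\begin{lemma}\label{hit}
Given $x_0\in\R^d$ and $r>0$, there is $C$ such that every admissible pair of the $n$-th system started from $(t,x)$ satisfies
\[
\mathbb P(|X_{t+\tau}-x_0|\le r)\ge\exp\big(-C(1+|x|^2)/\tau\big),\qquad 0<\tau\le T-t.
\]
\end{lemma}

The proof is in Appendix B.

\begin{lemma}\label{two}
Let $A$ be given by \eqref{An} with $\delta=0$, and set
\[
S_n(t,x)=\int\Big(\min_A-\min_U\Big)\big\{g_n[V_n^*]-c\cdot\nabla V_n^*\big\}\dd\lambda .
\]
Then $0\le S_n\le C$, and there are admissible states $X,X'$ started from $(t,x)$ such that
\[
E\int_t^TS_n(s,X_s)\dd s\le\lV_n(t,x)-V_n^*(t,x)\le E\int_t^TS_n(s,X'_s)\dd s .
\]
\end{lemma}
\begin{proof}
The bound on $S_n$ follows from the gradient bound. For the lower estimate, apply \eqref{regret} to the best credible plan, whose actions lie in $A$ by Lemma \ref{outer}. For the upper estimate, take the Markov plan in which $v$ minimizes $b\cdot\nabla V_n^*+l$ and $a$ attains the minimum over $A$ in $S_n$. Then use \eqref{regret} and \eqref{constrained}.
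\end{proof}

\begin{theorem}\label{gap}
Let {\rm (H1)} hold. Suppose that at some point $x_0$, for $e$ in a set of positive measure, the functions $Q[\varphi]$ and $Q[\varphi]-c\cdot\nabla\varphi(x_0)$ have no common minimizer in $U$. Then $V^*<\lV$ on $[0,T)\times\R^d$.
\end{theorem}
\begin{proof}
Take $n=1$, $\delta=0$ and $(t_j,x_j)\to(T,x_0)$. Since $\lV$ and $\uV$ are continuous and equal $\varphi$ at time $T$, every limit point of actions $\alpha_j\in A(t_j,x_j,e)$ minimizes $Q[\varphi]$ at $(x_0,e)$. Also $Q^*\to Q[\varphi]-c\cdot\nabla\varphi(x_0)$ uniformly on $U$. So the integrand of $S_1(t_j,x_j)$ has a positive lower limit on a set of positive measure. By Fatou's lemma, $\liminf S_1(t_j,x_j)>0$. Hence $S_1>0$ near $(T,x_0)$, and Lemmas \ref{hit} and \ref{two} give the result.
\end{proof}

\begin{corollary}\label{iff}
Fix $b,\gamma,c$ as in {\rm (H1)}. Then $\lV=V^*$ for all $l,f,\varphi$ as in {\rm (H1)} if and only if, for each $x$, the function $c(x,\cdot,e)$ is constant for $\lambda$-a.e.\ $e$.
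\end{corollary}
\begin{proof}
If $c$ has this property, then $(V^*,V^*)$ solves \eqref{system}. So $\lV\le V^*$ by Theorem \ref{main}, and equality follows. Otherwise there are $x_0$ and a coordinate vector $p$ such that $p\cdot c(x_0,\cdot,e)$ is nonconstant for $e$ in a set of positive measure. Choose $\varphi$ with $\nabla\varphi(x_0)=p$, and $f=\frac12p\cdot c-\varphi(x+\beta)$. The two functions in Theorem \ref{gap} are then $\pm\frac12p\cdot c$, which have no common minimizer.
\end{proof}

An upper bound on $\lV-V^*$ requires a large set $A$, and so a lower bound on $\uV-\lV$. The difficulty is that this difference starts from zero at time $T$ and has no source other than itself. We need the following assumptions, the second for $n_*=1$ or $n_*=\infty$.

\medskip
\textbf{Assumption (H2)}. The functions $\gamma,c,f$ extend to $u\in\R^{d'}$ as $C^2$ functions of $u$ with bounded first and second $u$-derivatives, and $c_u$ is continuous in $(x,u)$.

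\textbf{Assumption (W$_{n_*}$)}. There is a point $x_0$ such that, for $e$ in a set of positive measure, every minimizer $\alpha\in U$ of $g_{n_*}[\varphi]$ at $(x_0,e)$ is interior to $U$ and satisfies $c_u(x_0,\alpha,e)^\top\nabla\varphi(x_0)\ne0$.

\begin{lemma}\label{open}
Let {\rm (H1)} and {\rm (H2)} hold. Suppose that {\rm (W$_1$)} holds and $n=1$, or that {\rm (W$_\infty$)} holds and $n$ is large enough. Then
\[
\uV_n(t,x)-\lV_n(t,x)\ge\exp\Big(-\frac{C(1+|x|^2)}{T-t}\Big),\qquad t<T.
\]
\end{lemma}
\begin{proof}
By Lemma \ref{iter}, it suffices to prove this bound for $D$, uniformly in $\delta\in(0,1]$.

\emph{Step 1.} Let $\bar a$ minimize $g_n[V^+]$ over $U$, and let $\bar v$ minimize $b\cdot\nabla V^+ +l$. Then $\bar a\in A$, so the integrand of
\[
G(t,x)\triangleq\int\Big\{c(\bar a)\cdot\nabla V^+-\min_A\,c\cdot\nabla V^+\Big\}\dd\lambda
\]
is nonnegative. Let $X$ be the state under the Markov plan $\bar\pi=(\bar v,\bar a)$. It\^o's formula and \eqref{upn} give $V^+=W^{\bar\pi}+\delta+E\int_t^TG(s,X_s)\dd s$. By \eqref{constrained},
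\begin{equation}\label{DG}
D(t,x)\ge\delta+E\int_t^TG(s,X_s)\,\dd s .
\end{equation}

\emph{Step 2.} For $\varepsilon\in(0,1]$, let $\cE_\varepsilon$ be the set of marks $e$ with the following property:
\begin{quote}
$(*)$ If $|x-x_0|\le\varepsilon$, $|p-\nabla\varphi(x_0)|\le\varepsilon$, and $\alpha\in U$ minimizes $g_{n_*}[\varphi]$ at $(x,e)$ up to an error $\varepsilon$, then $U$ contains the closed $\varepsilon$-ball about $\alpha$, and $|c_u(x,\alpha,e)^\top p|\ge\varepsilon$.
\end{quote}
These sets are coanalytic, hence $\lambda$-measurable, and they increase as $\varepsilon\downarrow0$. By compactness of $U$, their union contains the set of marks in (W$_{n_*}$). Fix $\varepsilon$ with $\lambda(\cE_\varepsilon)>0$. We have
\[
|g_n[V^+]-g_n[\varphi]|+|\nabla V^+-\nabla\varphi|\le C(T-t)^{1/2},\qquad |g_n[\varphi]-g_\infty[\varphi]|\le C/n .
\]
So there is $r\in(0,T]$ such that $(*)$ applies to $\alpha=\bar a$ and $p=\nabla V^+(t,x)$ whenever $T-t\le r$, $|x-x_0|\le r$ and $e\in\cE_\varepsilon$. In the case $n_*=\infty$ we also require $n\ge1/r$.

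\emph{Step 3.} For $0<s\le r$, put
\[
m(s)=\min\Big\{1,\ \min_{|y-x_0|\le r+\|\beta\|}D(T-s,y)\Big\}.
\]
By \eqref{DG}, $m\ge\delta$. Take $t=T-s$ and $x,e$ as in Step 2. The $\alpha$-gradient of $g_n[V^+]$ is $f_u+\beta_u^\top\nabla V^+(t,x+\beta/n)$. It is $\frac12$-H\"older and vanishes at the interior minimizer $\bar a$. Hence
\[
g_n[V^+](\alpha)-g_n[V^+](\bar a)\le C|\alpha-\bar a|^{3/2}\qquad\text{for }|\alpha-\bar a|\le\varepsilon .
\]
By \eqref{An} and $n\ge1$, the set $A$ contains the closed ball of radius $\rho=\kappa\,m(s)^{2/3}$ about $\bar a$, for all small $\kappa$. Moving from $\bar a$ a distance $\rho$ in the direction $-c_u^\top\nabla V^+$ lowers $c\cdot\nabla V^+$ by at least $\varepsilon\rho-C\rho^2$. Integrating over $\cE_\varepsilon$ and decreasing $\kappa$, we obtain
\begin{equation}\label{Gm}
G(T-s,x)\ge\kappa\,m(s)^{2/3},\qquad 0<s\le r,\quad|x-x_0|\le r .
\end{equation}

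\emph{Step 4.} Let $0<s\le T$ and $\sigma=\min(s,r)$, so that $\sigma\ge rs/T$. In \eqref{DG} with $t=T-s$, keep only the times $T-s'$ with $s'\in[3\sigma/4,7\sigma/8]$. There $s-s'\ge s/8$, and also $\kappa\sigma/8\ge e^{-C/s}$. So \eqref{Gm} and Lemma \ref{hit} give, for all $x$,
\begin{equation}\label{boot}
D(T-s,x)\ge e^{-C(1+|x|^2)/s}\min_{s'\in[3\sigma/4,\,7\sigma/8]}m(s')^{2/3}.
\end{equation}
Let $\Gamma=\sup_{0<s\le r}s\log(1/m(s))$, which is finite because $m\ge\delta$. Taking $s\le r$ and $|x-x_0|\le r+\|\beta\|$ in \eqref{boot}, we find
\[
\Gamma\le C+\tfrac23\cdot\tfrac43\,\Gamma .
\]
Hence $\Gamma\le9C$, uniformly in $\delta$ and $n$. Inserting $m(s')\ge e^{-\Gamma/s'}$ in \eqref{boot} completes the proof.
\end{proof}

\begin{theorem}\label{memory}
Let {\rm (H1)}, {\rm (H2)} and {\rm (W$_1$)} hold. Then $V^*<\lV<\uV$ on $[0,T)\times\R^d$. On the same set, every credible Markov plan costs strictly more than $\lV$.
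\end{theorem}
\begin{proof}
For the marks in (W$_1$), no minimizer of $Q[\varphi]$ is a critical point of $Q[\varphi]-c\cdot\nabla\varphi(x_0)$. So Theorem \ref{gap} gives $V^*<\lV$. Lemma \ref{open} gives $\lV<\uV$.

Let $(v,a)$ be a credible Markov plan with cost $W$. By Lemma \ref{heat} ii) and iii), $\cL W-\Lambda W+H_1(\nabla W)=0$, where
\[
H_1(p)=\int\{b(v)\cdot p+l(v)+Q[W](a)-c(a)\cdot p\}\dd\lambda .
\]
Lemma \ref{outer} gives $H_1\ge H^-[\bV^0]$. Suppose that $W=\lV$ at a point $(t_1,x_1)$ with $t_1<T$. By Lemma \ref{heat} iv), the two Hamiltonians agree at $p=\nabla W$ a.e.\ on $(t_1,T)\times\R^d$. By the same lemma, $W=\lV$ there. So for a.e.\ $(t,x,e)$ with $t_1<t<T$, the action $a$ minimizes $Q[W]-c\cdot\nabla W$ over $A$.

By (C2), $a$ also minimizes $Q[W]$ over $U$. Thus $Q[\lV](a)=M[\lV]<M[\uV]$, and $A$ is a neighbourhood of $a$ in $U$. For $(t,x)$ near $(T,x_0)$ and $e\in\cE_\varepsilon$, property $(*)$ shows that $a$ is interior to $U$ and $c_u(a)^\top\nabla W\ne0$. The first-order conditions of the two minimizations give $c_u(a)^\top\nabla W=0$, a contradiction.
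\end{proof}

\begin{theorem}\label{rate}
{\rm i)} Let {\rm (H1)}, {\rm (H2)} and {\rm (W$_\infty$)} hold. Then for all large $n$ and all $(t,x)$,
\[
0\le\lV_n(t,x)-V_n^*(t,x)\le\frac{C(1+|x|^2)}{\log n}.
\]
{\rm ii)} There are data satisfying these assumptions such that $\liminf_{n}(\log n)(\lV_n-V_n^*)>0$ at every point of $[0,T)\times\R$.

\noindent{\rm iii)} There are data satisfying {\rm (H1)} and {\rm (H2)} such that $\lV_n-V_n^*$ is independent of $n$ and positive on $[0,T)\times\R$.
\end{theorem}
\begin{proof}
Throughout, $\delta=0$.

i) By Lemma \ref{open}, there is $C_1$ such that the right side of the inequality in \eqref{An} is at least $\sqrt n$ whenever $T-t\ge C_1(1+|x|^2)/\log n$. The left side is at most $C$. For large $n$ we therefore have $A=U$ and $S_n=0$ at such points. Lemma \ref{two} gives
\[
\lV_n(t,x)-V_n^*(t,x)\le\frac{C}{\log n}\,E\Big[1+\sup_{s}|X'_s|^2\Big].
\]
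The drift of $X'$ is bounded, and the number of its jumps divided by $n$ is bounded in $L^2$. So the expectation is at most $C(1+|x|^2)$.

ii) Let $d=1$, let $\cE$ be one point of mass $1$, and take
\[
U=[-1,2],\quad b=l=0,\quad f=u^2,\quad -\gamma=c=\chi_0(x)u+5\chi_1(x)(u-1)_+^3 .
\]
Here $\chi_0$ and $\chi_1$ are smooth and supported in $[-2,0]$ and $[1,3]$ respectively, and $\chi_0(-1)=\chi_1(2)=\varphi'(-1)=\varphi'(2)=1$. Then $\beta=0$ and $g_n[V](u)=u^2$. So (W$_\infty$) holds at $x_0=-1$, the value $V_n^*=V^*$ is independent of $n$, and $A=\{u\in U:u^2\le nD(t,x)\}$. By \eqref{lown} and \eqref{upn}, $\cL D+F=0$ and $D(T)=0$, where
\[
F=-\min_A\,c\,\partial_xV^+-\min_A\{u^2-c\,\partial_xV^-\},\qquad|F|\le C.
\]
We have $F=0$ whenever $c$ vanishes on $A$. This is the case for $0\le x\le1$, and for $x\ge1$ if $nD\le1$.

Let $s_n=1/(2\log n)$. Suppose that $nD\le1$ on $[T-s,T]\times[1,\infty)$ for some $s\le s_n$. For large $n$, formula \eqref{duhamel} then gives, on this set,
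\[
D\le Cs_n\,\mathbb P(B_{s_n}\le-1)\le Cs_ne^{-1/(2s_n)}=\frac{Cs_n}n\le\frac1{2n}.
\]
Since $D$ is continuous in $t$ uniformly in $x$, the supposition extends from $s=0$ to $s=s_n$. Hence $A\subset[-1,1]$ on $[T-s_n,T]\times[1,\infty)$, and comparison with $u=2$ gives $S_n\ge5\chi_1\partial_xV^*-4$ there. So $S_n\ge\frac12$ on $[T-s_n,T]\times I$ for large $n$, where $I$ is a fixed interval about $2$. Lemmas \ref{hit} and \ref{two} give the claim.

iii) Take the same data with $\chi_0=0$. Now $F=0$ wherever $nD\le1$, so the same continuity argument gives $D\equiv0$. Thus $A=\{0\}$ and $\lV_n(t)=P_{T-t}\varphi$ for all $n$. This exceeds $V^*$ by Theorem \ref{gap} with $x_0=2$.
\end{proof}

\section{Application in LQ case}

We return to \eqref{LQ}. Here $T=1$, $U=\R$, $b=\gamma=-c=u$, $l=u^2$, $f=2u^2$ and $\varphi=x^2$, and there is no Brownian term. Since (H1) fails, we give a separate proof. In this section all plans, anticipated or executed, vanish at $x=0$ and are Lipschitz in $x$, uniformly in $(h,t,e)$. This class contains the optimal feedbacks of \cite{CDHW}.

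A prime now denotes the derivative in $s=\Lambda(1-t)$. For $V^-=px^2$ and $V^+=qx^2$ with $q=p+2k^2$ and $k\ge0$, the enforceable set is $A=[-k|x|,k|x|]$. With $\cL=\partial_t$, the system \eqref{system} becomes
\begin{equation}\label{pq}
p'=-p^2-2p\hat k+2\hat k^2,\qquad q'=-q^2+2qk,\qquad\hat k\triangleq\min(k,p/2).
\end{equation}
Dividing the identity $4kk'=q'-p'$ by $4k$ leads to
\begin{equation}\label{k}
k'=\begin{cases}(p+k^2)(1-k)-k/2,&k\le p/2,\\[1mm] \big(2qk-q^2+\frac32p^2\big)/(4k),&k\ge p/2.\end{cases}
\end{equation}
The first equation of \eqref{pq} together with \eqref{k} is a locally Lipschitz system for $(p,k)$ on $\{p>0\}$, and it implies the second equation of \eqref{pq}. For $0\le\delta<\frac12$, let $(p_\delta,k_\delta)$ be its solution from $(1,\delta)$, and put $q_\delta=p_\delta+2k_\delta^2$. Along it $k\ge0$, because $k'=p>0$ when $k=0$. Also $-\frac32p^2\le p'\le-p^2$, and $q'\le0$ when $q\ge2$. So the solution is global, with $0<p\le1$ and $q\le2$. We write $(p,k,q)$ for the solution with $\delta=0$.

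\begin{theorem}\label{thLQ}
For problem \eqref{LQ} and the above class of plans, the following hold.

{\rm i)} The set of credible costs is $[p(\Lambda),q(\Lambda)]$. Every credible Markov plan costs $1/(\Lambda+1)$.

{\rm ii)} For every $\Lambda>0$, we have $2/(3\Lambda+2)<p(\Lambda)<1/(\Lambda+1)$.

{\rm iii)} There is $\Lambda_*\in[4/9,7/13]$ such that $p(\Lambda)$ is above the predictable value $3/(4\Lambda+3)$ for $\Lambda<\Lambda_*$, equal to it at $\Lambda_*$, and below it for $\Lambda>\Lambda_*$.
\end{theorem}
\begin{proof}
i) Let $\pi=(v,a)$ be credible and fix $\delta>0$. Suppose that
\begin{equation}\label{hyp}
|a|\le k_\delta|x|\quad\text{at all positions with }t\ge t_0 .
\end{equation}
By (C2) this holds for $t_0=1$. When $\pi$ is executed after time $t_0$,
\[
\frac{\dd}{\dd t}(p_\delta X^2)+\int(v^2+2a^2)\dd\lambda=\int\big\{-p_\delta'X^2+2p_\delta X(v+a)+v^2+2a^2\big\}\dd\lambda\ge0 .
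\]
So $W^\pi\ge p_\delta x^2$ for $t\ge t_0$. When the plan $(-q_\delta x,0)$ is executed instead,
\[
\frac{\dd}{\dd t}(q_\delta X^2)+\Lambda q_\delta^2X^2=\int2q_\delta\big(aX-k_\delta X^2\big)\dd\lambda\le0 .
\]
In that case $|X_1|\ge e^{-C}|x|$, and $q_\delta=1+2\delta^2$ at $t=1$. So (C1) gives $W^\pi\le(q_\delta-\eta)x^2$ for $t\ge t_0$, with $\eta>0$ independent of $t_0$.

Now start at $t=t_0-\tau$. On $[t,t_0]$ the state moves by at most $C\tau|x|$, and the expected cost is at most $C\tau x^2$, where $C$ depends on $\pi$ but not on $t_0$. Conditioning at time $t_0$, we get for all records
\[
(p_\delta-C\tau)x^2\le W^\pi(h,t,x)\le(q_\delta-\eta+C\tau)x^2 .
\]
If $2C\tau\le\eta$, then (C2) with $\alpha=0$ gives $2a^2\le(q_\delta-p_\delta)x^2=2k_\delta^2x^2$. Thus \eqref{hyp} extends backward in steps of fixed length, and it holds for $t_0=0$. Letting $\delta\downarrow0$ gives $px^2\le W^\pi\le qx^2$.

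Conversely, we use the construction of Lemma \ref{inner} with $Y^\theta=y^\theta x^2$. Here $y^\theta$ is continuous, equals $p$ for $t\ge\theta$, and solves $y'=-y^2+2ky+q-y$ for $t<\theta$. Then $0<y^\theta\le q$, the function $y^\theta$ depends continuously on $\theta$, and $y^0=p$, $y^1=q$. In mode $\theta$ take
\[
v=-y^\theta x,\qquad a=kx\ \text{ for }t<\theta,\qquad a=-\hat kx\ \text{ for }t\ge\theta .
\]
After a jump the mode becomes $0$ if the action $a$ was taken, and $1$ otherwise. These plans belong to our class. Relations \eqref{promise} and \eqref{ic} hold with $R^\theta=2a^2+px^2\le qx^2$. The verification in Lemma \ref{inner}, with the ordinary chain rule, shows that the plans are credible and cost $y^\theta x^2$.

For a Markov plan, (C2) forces $a=0$. By (C1), its cost is the value of the LQ problem in $v$ alone, which is $x^2/(1+s)$.

ii) Put $\rho=k/p$ and $\hat\rho=\min(\rho,\frac12)$. From \eqref{pq} and \eqref{k},
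\begin{equation}\label{rho}
(1/p)'=1+2\hat\rho-2\hat\rho^2,\qquad\text{and}\qquad\rho'=1-\frac\rho2+\rho^2p\,(3-2\rho-p\rho)\quad\text{while }\rho\le\tfrac12 .
\end{equation}
Thus $\rho'\ge\frac34$ while $\rho\le\frac12$. So $\rho$ increases from $0$ to $\frac12$ by a time $s_1\le\frac23$, and never returns below $\frac12$. In particular $1<(1/p)'\le\frac32$ for $s>0$, and the second inequality is strict for $s<s_1$. This proves ii).

iii) The inequality $p(\Lambda)<3/(4\Lambda+3)$ means $\Psi(\Lambda)>0$, where
\[
\Psi(s)\triangleq\frac1{p(s)}-1-\frac{4s}3=\int_0^s\Big(2\hat\rho-2\hat\rho^2-\frac13\Big)\dd s' .
\]
The function $\Psi$ is convex, with $\Psi(0)=0$, $\Psi'(0)=-\frac13$ and $\Psi'=\frac16$ after $s_1$. So it has exactly one positive zero $\Lambda_*$, where it changes from negative to positive.

On $[0,s_1]$ we have $\frac12\le p\le1$, and therefore $\frac78\le p(3-2\rho-p\rho)\le3(1-\rho)$. Hence
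\[
\frac{13}{14}\le1-\frac\rho2+\frac78\rho^2\le\rho'\le1+\frac\rho4\le\frac98 .
\]
It follows that $\min(\frac{13}{14}s,\frac12)\le\hat\rho(s)\le\min(\frac98s,\frac12)$. For every $z>0$,
\[
\int_0^{1/(2z)}\Big(2zs-2z^2s^2-\frac13\Big)\dd s=0 .
\]
Taking $z=\frac98$ and $z=\frac{13}{14}$ gives $\Psi(4/9)\le0\le\Psi(7/13)$.
\end{proof}

\begin{remark}
A predictable control is fixed before the jump arrives, so there is no decision to revise at the jump. A progressive controller loses this protection. He can replace it only by the threat of less favourable anticipations in the future, and for $\Lambda<\Lambda_*$ that threat is too weak to make up the loss.
\end{remark}

\section{Conclusion}

When the compensated jump coefficient is controlled, the progressive value in general presupposes commitment. Under (H1), the costs available without commitment form the interval given by the maximal solution of \eqref{system}. Under (H2) and (W$_\infty$), frequent small jumps restore the progressive value at the rate $1/\log n$, which is sharp in this class. In the example of \cite{CDHW}, credible progressive plans beat predictable controls only above a threshold intensity. Controlled diffusion coefficients, mean-field terms and impulses are not covered by our proofs.

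\appendix

\section{Proofs of Lemmas \ref{split} and \ref{heat}}

\begin{proof}[Proof of Lemma \ref{split}]
By \eqref{integral}, $\int_0^\cdot\int_\cE(u-\check{\mathbb E}[u])\,\dd N$ is a square-integrable martingale. By martingale representation (see \cite{TL}), it equals $\int Z\,\dd B+\int\!\!\int K\,\dd\tilde N$ with $Z,K$ predictable. Comparing jumps gives $u=\check{\mathbb E}[u]+K$ $\mu$-a.e., and we call the right side $a$. Let $v_{(t,e)}=\limsup_jj\int_{(t-1/j)^+}^tu_{(s,e)}\dd s$, coordinatewise. It is predictable, and it equals $u$ $\nu$-a.e.\ by Lebesgue's differentiation theorem. Where $a$ or $v$ lies outside $U$, replace it by a fixed point of $U$. Conversely, the set $O$ of atoms of $N$ is progressive \cite[Section 5]{CDHW}, it carries $\mu$, and it is $\nu$-null. So $u=a\mathbf 1_O+v\mathbf 1_{O^c}$ realizes $(v,a)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{heat}]
The Gaussian kernel gives $\|\nabla P_\tau F\|\le C\tau^{-1/2}\|F\|$, and it bounds the $\frac12$-H\"older seminorm of $\nabla P_\tau F$ by $C\tau^{-3/4}\|F\|$. Both singularities are integrable.

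i) The singular Gronwall inequality applied to \eqref{duhamel} bounds $\nabla V$, and hence $F$. The other two gradient estimates follow from \eqref{duhamel}. The estimate in time follows from $V(t)=P_{s-t}V(s)+\int_t^sP_{s'-t}F(s')\dd s'$ and the gradient bound.

ii) The right side of \eqref{duhamel} is a contraction for the norm $\sup_te^{-L(T-t)}\|V(t)\|_{C^1}$ when $L$ is large.

iii) The formula is classical for smooth $F$. Let smooth $F_j$ converge to $F$ boundedly and a.e. The corresponding $V_j$ and $\nabla V_j$ converge boundedly and pointwise. By Girsanov's theorem between jumps, the process spends zero time in any Lebesgue-null subset of $[0,T]\times\R^d$. So the formula passes to the limit.

iv) Write $H_2(\nabla V_1)-H_2(\nabla V_2)=g\cdot\nabla w$ with $g$ bounded and Borel. Apply iii) to $e^{-\Lambda(s-t)}w(s,\xi_s)$, where $\dd\xi=g(s,\xi)\dd s+\dd B$ and $\xi_t=x$. The equivalence of laws follows from Girsanov's theorem.
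\end{proof}

\section{Proof of Lemma \ref{hit}}

\begin{proof}
By Markov's inequality, the event that $(s,s+\tau]$ contains at most $2n\Lambda\tau$ jumps has probability at least $\frac12$. This event, the increment $B_{s+\tau}-B_s$ and $\mathscr F_s$ are independent. On the event, \eqref{state2} gives
\[
|X_{s+\tau}-X_s-(B_{s+\tau}-B_s)|\le K\tau,\qquad K=1+\Lambda(\|b\|+\|c\|+2\|\beta\|).
\]
For $\tau\le\tau_0\triangleq r/(2K)$, the Gaussian density therefore yields
\[
\mathbb P\big(|X_{s+\tau}-x_0|\le r\,\big|\,\mathscr F_s\big)\ge\tfrac12\,\mathbb P\big(|y+B_\tau-x_0|\le r/2\big)\big|_{y=X_s}\ge e^{-C(1+|X_s|^2)/\tau}.
\]
For general $\tau$, divide $[t,t+\tau]$ into $\lceil T/\tau_0\rceil$ equal parts and apply this bound to each part in turn.
\end{proof}

\end{document}
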